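# Fractionally Staggered Quantizers: The Common Randomness Needed for Perfect and Near-Perfect Perceptual Quality in Sample-by-Sample Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing $N$ staggered quantizers lowers the distortion at perfect perceptual quality, at a cost of $\log_2N$ fresh shared bits per sample. We ask how much common randomness is needed when many samples draw on one seed, while each is still encoded and decoded separately with independent private randomness. For i.i.d. Euclidean sources with finite second moment and squared error, we determine the asymptotic tradeoff among coding rate, seed rate and distortion. The seed rate is an average max-divergence if the reconstructions must have exactly the joint law of the source. It is a mutual information if the total variation error need only vanish. The first is strictly larger at every distortion strictly between the optima for zero and unlimited seed rate, although the two criteria are equivalent for block codes. On the unit circle at fixed rate, we find both tradeoffs in closed form. The staggered-quantizer distortion formula is the perfect-quality optimum for every real $N\ge1$, and at high seed rate exactness costs an extra $0.254$ bits of seed per sample.

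## I. Introduction

In rate-distortion-perception coding [1], perfect perceptual quality means that the reconstruction has the distribution of the source. Common randomness reduces the distortion under this constraint [2]. Zhou and Tian [3] explained this gain through staggered quantizers. A shared seed selects one of $N$ offset quantizers, and the decoder spreads its output over a $1/N$ fraction of a cell. Zou, Hussein and Chen [4] recently proved that on the unit circle this is optimal among one-shot fixed-rate codes with $N$ equiprobable seeds.

A quantizer is normally applied to many samples, and its seed cannot simply be reused. On the circle, reusing one offset for $n$ samples confines the output to a fraction $N^{1-n}$ of the space. Drawing a new offset each time avoids this. However, the offsets could also be chosen jointly from one pooled seed, with no change to the sample-by-sample operation. This is the situation of many stateless encoder-decoder pairs listening to one random beacon. How long must that seed be? In particular, does the distortion formula of [3] have a meaning when $N$ is not an integer?

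We answer both questions, for i.i.d. sources and squared error.

- On the circle at fixed rate, the formula of [3] is the exact limit at seed rate $\log N$ for every real $N\ge1$. It is attained with finitely many samples if and only if $N$ is an integer (Theorem 1).
- If a vanishing total variation error is allowed, the limit is lower, and the best decoder noise is a truncated von Mises law (Theorem 2).
- For every Euclidean source with finite second moment, both tradeoffs have single-letter characterizations (Theorem 3). They differ at every distortion strictly between the optima for zero and unlimited seed rate (Theorem 4).

For block codes, the tradeoff with limited common randomness is known [5], [6], and perfect and near-perfect quality are equivalent [6, Theorem 1]. The gap found here arises because the decoders use independent private randomness, and it closes if they may act jointly. Further finite-seed constructions appear in [7]–[9]. The nested-lattice scheme of [7] leaves seed rates between zero and one bit per dimension to future work.

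Our achievability proofs build on channel resolvability [10], [11]. The average max-divergence is the order-$\infty$ resolvability of a fixed finite-alphabet channel, found by Yu and Tan [12]. Completing an approximate mixture by a rare correction term is a device from exact common information [13], [14], where exact and approximate synthesis are also known to differ. To our knowledge, the quantization tradeoffs below, their separation for general sources, and the inequality behind the closed forms are new.

## II. Backgrounds

### A. Quantizers and staggering

Logarithms are natural, and $\operatorname{sinc}x=\sin x/x$. The source $X$ has law $\mu$ on $\mathbb R^\ell$, with $\mathbb E\|X\|^2<\infty$. Fix $L\in\{2,3,\dots,\infty\}$.

A *quantizer* $c$ consists of an encoder from $X$ to an index $M$ with at most $L$ values, and a decoder from $M$ to $\hat X$. Both may use private randomness. The quantizer has rate $r(c)=H(M)$, distortion $d(c)=\mathbb E\|X-\hat X\|^2$, and output law $\nu_c$. It is *blind* if $M$ is constant.

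In the *unit-circle setting*, $\mu$ is uniform on the unit circle, $L$ is finite, and $a=\pi/L$. There, $N$ staggered quantizers achieve [3, Theorem 1]

$$D_L(N)=2-2\operatorname{sinc}(a)\operatorname{sinc}(a/N).\tag{1}$$

### B. Codes with a pooled seed

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. An *$n$-sample code* consists of a finite-valued seed $S$, independent of the source, and quantizers $c_{s,i}$. Write $w_s=\mathbb P(S=s)>0$. Given $S=s$, sample $i$ is processed by $c_{s,i}$, with private randomness independent across samples. The output law is therefore

$$Q=\sum_s w_s\,\nu_{s,1}\otimes\cdots\otimes\nu_{s,n}.$$

Throughout, $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else. The coding rate, seed rate and distortion of the code are

$$R=\mathbb E\,r(c_{S,T}),\qquad C=H(S)/n,\qquad D=\mathbb E\,d(c_{S,T}).$$

Let $\varepsilon_n=\mathrm{TV}(Q,\mu^{\otimes n})$. A triple is *achievable* if it bounds the limit superior of $(R,C,D)$ along a sequence of codes, one for each $n$. The quality is *perfect* if $\varepsilon_n=0$, and *near-perfect* if $\varepsilon_n\to0$. Fixed-rate coding is the case $R=\log L$, where the entropy constraint is void.

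### C. Random quantizers

For a law $\nu$ with density $q$ with respect to $\mu$, define

$$\kappa_1(\nu)=\int q\log q\,d\mu,\qquad \kappa_\infty(\nu)=\log\operatorname{ess\,sup}q.$$

Both are infinite if there is no density. A random quantizer $c_K$, with $K$ independent of $X$, is *balanced* if $\mathbb E\nu_K=\mu$. In that case $\mathbb E\kappa_1(\nu_K)=I(K;\hat X)$.

For $\alpha\in\{1,\infty\}$, let $\mathcal A_\alpha$ be the closure of the set of finite triples satisfying

$$R\ge\mathbb E\,r(c_K),\qquad C\ge\mathbb E\,\kappa_\alpha(\nu_K),\qquad D\ge\mathbb E\,d(c_K)$$

for some balanced $c_K$. Both sets are convex, and $\mathcal A_\infty\subseteq\mathcal A_1$.

We often alter an output on a rare event. Let $\omega(t)=4\sup\{\mathbb E[\|X\|^2\mathbf 1_A]:\mathbb P(A)\le t\}$, where $A$ ranges over events on any space carrying $X$. Then $\omega(t)\to0$ as $t\to0$. If $Y\sim\mu$ and $\mathbb P(Y\ne\hat X)\le t$, then

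$$\mathbb E\|X-Y\|^2\le\mathbb E\|X-\hat X\|^2+\omega(t).\tag{2}$$

## III. Quantization on the unit circle

### A. Overlapping offsets

Take the uniform $L$-level quantizer with a uniformly random offset $K$. Let the decoder add to the angle of the cell center a symmetric noise $Z$ with density $p_Z$ on $[-a,a]$. This random quantizer is balanced, and

$$d=2-2\operatorname{sinc}(a)\,\mathbb E\cos Z,\qquad \kappa_\infty=\log(2a\sup p_Z),\qquad \kappa_1=\log(2a)-h(Z).\tag{3}$$

The offset has infinite entropy. Nevertheless, Theorem 3, proved independently in Section IV, shows that a pooled seed of rate $\kappa_\infty$ suffices for perfect quality, and one of rate $\kappa_1$ for near-perfect quality. The seed selects a sequence of offsets from a codebook, and the output regions of different sequences may overlap.

The next lemma shows that quantizers of this form are the only ones we need.

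**Lemma 1.** *In the unit-circle setting, let a quantizer have output density $q$ with respect to $\mu$. Let $q^*$ be the nonincreasing rearrangement of $q$ on $[0,1]$. Then*

$$d(c)\ge2-2\operatorname{sinc}(a)\int_0^1q^*(t)\cos(at)\,dt.$$

*Proof.* If $0\le g\le1$ and $\int g\,d\mu=p$, then $\|\int y\,g(y)\,d\mu(y)\|\le\sin(\pi p)/\pi$, since an arc is extremal. With $x_j=\pi\mathbb P(M=j)$, this gives $\|\mathbb E[X\mid M=j]\|\le\operatorname{sinc}x_j$.

Let $q_j$ be the density of $\mathbb P(M=j,\hat X\in\cdot)$. For $v>0$, put

$$z_j(v)=\pi\int_{\{q>v\}}\frac{q_j}{q}\,d\mu.$$

Then $\int_0^\infty z_j\,dv=x_j$ and $\sum_jz_j(v)=\pi\mu(q>v)$. Apply the arc bound to each layer of $q_j=\int_0^\infty(q_j/q)\mathbf 1_{\{q>v\}}dv$. Since $X$ and $\hat X$ are independent given $M$, we obtain

$$\mathbb E\langle X,\hat X\rangle\le\frac1\pi\sum_{j=1}^L\operatorname{sinc}(x_j)\int_0^\infty\sin z_j(v)\,dv.\tag{4}$$

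The Appendix shows that the right side does not decrease when two of the functions $z_j$ are replaced by their average, with the $x_j$ updated accordingly. Cycling through all pairs drives every $z_j$ to the overall average $a\mu(q>v)$, and every $x_j$ to $a$. By dominated convergence, (4) is at most

$$\operatorname{sinc}(a)\int_0^\infty\frac{\sin(a\mu(q>v))}{a}\,dv=\operatorname{sinc}(a)\int_0^1q^*(t)\cos(at)\,dt.$$

Finally, $d(c)=2-2\mathbb E\langle X,\hat X\rangle$. ∎

### B. The two tradeoffs

**Theorem 1.** *In the unit-circle setting, let $N\ge1$ be real.*

1. *Every $n$-sample code with perfect quality and $H(S)\le n\log N$ has $D\ge D_L(N)$.*
2. *Some such code attains equality if and only if $N$ is an integer.*
3. *The triple $(\log L,\log N,D_L(N))$ is achievable with perfect quality.*

*Proof.* Perfect quality gives $w_s\bigotimes_i\nu_{s,i}\le\mu^{\otimes n}$. With $B_{s,i}=e^{\kappa_\infty(\nu_{s,i})}$, it follows that

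$$w_s\prod_iB_{s,i}\le1,\qquad\text{and hence}\qquad\mathbb E\log B_{S,T}\le H(S)/n\le\log N.\tag{5}$$

Among densities bounded by $B$, the integral in Lemma 1 is uniquely maximized by $q^*=B\mathbf 1_{[0,1/B]}$. Thus $d(c_{s,i})\ge D_L(B_{s,i})$.

The derivative of $t\mapsto\operatorname{sinc}(ae^{-t})$ is $\int_0^1xu\sin(xu)\,du$, evaluated at $x=ae^{-t}$. This is positive and strictly increasing in $x\in(0,\pi/2]$. So $D_L(e^t)$ is strictly decreasing and strictly convex in $t\ge0$, and Jensen's inequality proves part 1.

Equality forces $B_{s,i}=N$ and $w_s=N^{-n}$ for all $s,i$. It also forces each output density to be $N\mathbf 1_{A_{s,i}}$, with $\mu(A_{s,i})=1/N$. Perfect quality then reads

$$\sum_s\prod_{i=1}^n\mathbf 1_{A_{s,i}}(y_i)=1\quad\text{a.e.}$$

Integrating over $y_1$ gives $\sum_s\prod_{i\ge2}\mathbf 1_{A_{s,i}}(y_i)=N$ a.e., so $N$ is an integer. Conversely, for integer $N$ the quantizers of [3] attain equality.

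For part 3, take $Z$ uniform on $[-a/N,a/N]$ in (3) and apply Theorem 3. ∎

By strict convexity, a non-integer $N$ does strictly better than any time-sharing of integer ones at the same seed rate.

**Theorem 2.** *In the unit-circle setting at fixed rate, the optimal tradeoff with near-perfect quality is*

$$(C,D)=\big(\log(2a)-h(Z_\lambda),\ 2-2\operatorname{sinc}(a)\,\mathbb E\cos Z_\lambda\big),\qquad\lambda\ge0,$$

*where $Z_\lambda$ has density proportional to $e^{\lambda\cos z}$ on $[-a,a]$.*

*Proof.* Achievability follows from (3) and Theorem 3. For $\lambda>0$, the Gibbs variational inequality gives

$$\lambda\int_0^1q^*(t)\cos(at)\,dt\le\kappa_1(\nu)+\log\int_0^1e^{\lambda\cos(at)}dt,$$

with equality for the output law generated by $Z_\lambda$. Combine this with Lemma 1 and average over $K$. No triple in $\mathcal A_1$ can then have smaller distortion at the stated $C$. The case $\lambda=0$ follows by monotonicity and continuity, and $C$ covers $[0,\infty)$ as $\lambda$ varies. Theorem 3 completes the converse. ∎

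For example, take $L=2$ and half a bit of seed per sample. Time-sharing $N=1$ and $N=2$ gives distortion about $1.02$. The optimum is about $0.97$ with perfect quality and $0.90$ with near-perfect quality.

**Corollary 1.** *In this setting, let $C_\infty$ and $C_1$ be the least seed rates for a given distortion under perfect and near-perfect quality. Then $C_1=\Theta(C_\infty^2)$ as $C_\infty\to0$, and*

$$C_\infty-C_1\to\tfrac12\log(\pi e/6)\approx0.254\text{ bits}\qquad\text{as }C_\infty\to\infty.$$

*Proof.* Equal distortion means $\mathbb E\cos Z_\lambda=\operatorname{sinc}(ae^{-C_\infty})$. As $\lambda\to0$, the two sides exceed $\operatorname{sinc}a$ by $\Theta(\lambda)$ and $\Theta(C_\infty)$, respectively, while $C_1=\Theta(\lambda^2)$.

As $\lambda\to\infty$, Laplace's method gives $1-\mathbb E\cos Z_\lambda\sim1/(2\lambda)$ and $h(Z_\lambda)=\frac12\log(2\pi e/\lambda)+o(1)$. Hence $1/\lambda\sim a^2e^{-2C_\infty}/3$. Substituting into $C_1=\log(2a)-h(Z_\lambda)$ gives the limit. ∎

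The classical space-filling loss of scalar quantization thus reappears as a loss in seed rate.

### C. From the circle to the sphere

On the two-dimensional sphere, one-shot codes with two messages and two seeds meet a geometric obstruction [4]. With a pooled seed there is again an exact answer.

**Proposition 1.** *Let $\mu$ be uniform on the unit sphere in $\mathbb R^3$, and let $L=2$. At fixed rate and seed rate $\log N$, the least distortion achievable with perfect quality is $1+1/(2N)$. For $N>1$, no one-sample code attains it.*

*Proof.* A cap of measure $p$ has centroid norm $1-p$, the largest possible for a law with density at most $1/p$. So a quantizer with output density at most $B$ and index probabilities $p_1,p_2$ satisfies

$$\mathbb E\langle X,\hat X\rangle\le\sum_jp_j(1-p_j)(1-p_j/B)=p_1p_2(2-1/B)\le(2-1/B)/4.$$

Thus $d\ge1+1/(2B)$, and (5) with Jensen's inequality gives the converse. For achievability, apply Theorem 3 to hemispheres about a uniformly random axis, decoded uniformly to concentric caps of measure $1/(2N)$. Equality with $n=1$ would make finitely many such caps tile the sphere. Caps smaller than a hemisphere cannot do so. ∎

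## IV. Pooled seeds for general sources

### A. The achievable regions

**Theorem 3.** *Let $\mu$ have finite second moment, and let $L\in\{2,3,\dots,\infty\}$.*

1. *The triples achievable with perfect quality form $\mathcal A_\infty$. This set does not grow if we require only $\varepsilon_n^{1/n}\to0$.*
2. *The triples achievable with near-perfect quality form $\mathcal A_1$.*

*In both cases the seed can be a fixed-length string of fair bits.*

*Proof of the converse in part 2.* By maximal coupling, post-process $\hat X^n$ into $Y^n\sim\mu^{\otimes n}$, changing it with probability $\varepsilon_n$. Given $S$, the other indices are independent of $(X_i,M_i)$, so $X_i-M_i-Y_i$ is a Markov chain. Hence $K=(S,T)$ defines a balanced random quantizer with the original encoders. By (2), its distortion is at most $D+\omega(\varepsilon_n)$. Since the $Y_i$ are independent,

$$n\,\mathbb E\kappa_1(\nu_K)=\sum_iI(S;Y_i)\le I(S;Y^n)\le H(S).$$

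Letting $n\to\infty$ proves the claim. ∎

*Proof of the converse in part 1.* Assume $\varepsilon_n^{1/n}\to0$ and fix $\delta\in(0,1)$. Define

$$B_{s,i}=\sup\{\nu_{s,i}(A)/\mu(A):\nu_{s,i}(A)\ge\delta\}\in[1,\infty].$$

Call $s$ *bad* if $w_s\prod_iB_{s,i}>2$. For each bad $s$, there is a product set $A_s$ with

$$\Big(\bigotimes_i\nu_{s,i}\Big)(A_s)\ge\delta^n,\qquad w_s\Big(\bigotimes_i\nu_{s,i}\Big)(A_s)\ge2\mu^{\otimes n}(A_s).$$

Testing $Q-\mu^{\otimes n}$ on the union of these sets gives $\varepsilon_n\ge\frac12\delta^n\,\mathbb P(S\text{ bad})$. Therefore $\mathbb P(S\text{ bad})\to0$.

We now truncate the output laws. Write $k=(s,i)$ and $K=(S,T)$. For good $s$, let $\nu'_k=\min(\nu_k,B_k\mu)$. This measure has mass at least $1-\delta$, because $\nu_k(A)-B_k\mu(A)\le\delta$ for every $A$. For bad $s$, let $\nu'_k=0$ and reset $B_k=1$. Then

$$\mathbb E\log B_K\le(H(S)+\log2)/n.$$

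Let $g$ be the density of $\mathbb E\nu'_K$, and put $\nu''_k=\min(1,1/g)\,\nu'_k$. Then $\mathbb E\nu''_K\le\mu$. Also $\int(g-1)_+d\mu\le\varepsilon_n$, since $\mathbb E\nu'_K\le\mathbb E\nu_K$ and $\mathrm{TV}(\mathbb E\nu_K,\mu)\le\varepsilon_n$. If $\eta_k$ is the mass missing from $\nu''_k$, we get

$$\mathbb E\eta_K\le\eta:=\delta+\mathbb P(S\text{ bad})+\varepsilon_n.$$

Let decoder $k$ keep its output with probability $d\nu''_k/d\nu_k$, and otherwise output a fresh sample from $\mu$. Its new output law $\tilde\nu_k=\nu''_k+\eta_k\mu$ satisfies

$$\kappa_\infty(\tilde\nu_k)\le\log B_k+\eta_k,\qquad\mathbb E\tilde\nu_K\le(1+\eta)\mu.$$

Finally, with probability $\eta/(1+\eta)$, replace the quantizer by a blind one with output law $((1+\eta)\mu-\mathbb E\tilde\nu_K)/\eta$. The resulting random quantizer is balanced. Its rate is at most $R$, and by (2) its distortion is at most $D+\omega(2\eta)$. Its average $\kappa_\infty$ is at most

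$$\frac{H(S)+\log2}{n}+\eta+\frac{\eta}{1+\eta}\log\frac{1+\eta}{\eta}.$$

Let $n\to\infty$, and then $\delta\to0$. ∎

*Proof of achievability.* The achievable sets are closed, by a diagonal argument. It therefore suffices to approach the triple of a given balanced $c_K$.

*Step 1: reduction to finite alphabets.* Write $\mu$ as the law of $\varphi(U)$, with $U$ uniform on $[0,1)$. Split $[0,1)$ into $b$ equal intervals, where $b$ is a power of two. Let $\mu_j$ be the law of $\varphi(U)$ given that $U$ lies in interval $j$.

Modify each decoder as follows. It draws $U$ conditionally on $\varphi(U)=\hat X$, records the interval containing $U$ as a *label* $J$, and outputs a fresh $Y\sim\mu_J$. By martingale convergence,

$$\mathbb E\|\hat X-Y\|^2=2\,\mathbb E\|\varphi(U)-\mathbb E[\varphi(U)\mid J]\|^2\to0\qquad(b\to\infty).$$

So the distortion changes arbitrarily little.

Let $\pi_k$ be the law of $J$ given $K=k$, and let $u$ be the uniform law on labels. Then $\mathbb E\pi_K=u$. Let $\beta_k$ be the divergence of $\pi_k$ from $u$: relative entropy if $\alpha=1$, and max-divergence if $\alpha=\infty$. Data processing gives $\beta_k\le\kappa_\alpha(\nu_k)$.

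By Carathéodory's theorem, applied to the vector $(\pi_K,r(c_K),\beta_K,d(c_K))$, we may assume that $K$ is finite-valued. Denote the means of the last three entries by $R,C,D$. It now suffices to make the label sequence exactly or nearly uniform. From here on $b$ is fixed, and $d_{\max}<\infty$ is the largest distortion of a blind quantizer with output law $\mu_j$.

*Step 2: near-perfect quality.* Here $C=I(K;J)$. Fix $\gamma>0$, and let $W$ be the least power of two with $W\ge e^{n(C+\gamma)}$. Draw $W$ words independently from $P_K^{\otimes n}$, and let the seed choose one uniformly.

The soft-covering lemma [10], [11] states that, for finite alphabets and codebook rates above $I(K;J)$, the expected total variation between the induced label law and $u^{\otimes n}$ tends to zero. The rate and distortion of the code converge in probability to $R$ and $D$. Suitable codebooks therefore exist.

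*Step 3: perfect quality on one block.* Now $\alpha=\infty$. Let $\gamma\le1/4$ be a power of two. Call a word $k^m$ *typical* if its averages of $r$, $\beta$ and $d$ exceed $R$, $C$ and $D$ by at most $\gamma$. For large $m$, typical words have probability at least $1-\gamma$.

Let $W$ be the least power of two with $W\ge e^{m(C+2\gamma)}$. Draw $W$ words independently from $P_K^{\otimes m}$ conditioned on typicality. For a fixed label sequence $j^m$, the variable $\prod_ib\,\pi_{K_i}(j_i)$ lies in $[0,e^{m(C+\gamma)}]$ and has mean at most $1/(1-\gamma)$. By the multiplicative Chernoff bound, its average over the codebook exceeds $(1+\gamma)/(1-\gamma)$ with probability at most $\exp(-\gamma^2e^{m\gamma}/3)$. For large $m$, this is less than $b^{-m}$.

Since $(1-2\gamma)(1+\gamma)<1-\gamma$, a union bound yields a codebook whose label law $Q_0$ satisfies

$$(1-2\gamma)\,Q_0(j^m)<b^{-m}\qquad\text{for every }j^m.\tag{6}$$

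Next, perturb each decoder so that $\pi_k$ has dyadic rational entries. To do so, replace its label, with a tiny probability, by an independent label of a suitable law. A small enough perturbation preserves (6) and adds at most $\gamma$ to the distortion. Then

$$Q_1=\frac{u^{\otimes m}-(1-2\gamma)Q_0}{2\gamma}$$

is a probability law with dyadic entries.

With probability $1-2\gamma$, the seed names a uniformly chosen codeword. With probability $2\gamma$, it names a sequence $j^m\sim Q_1$, and decoder $i$ blindly outputs a sample of $\mu_{j_i}$. The labels are exactly uniform, so the quality is perfect. The rate is at most $R+\gamma$, the distortion is at most $D+2\gamma+2\gamma d_{\max}$, and

$$H(S)\le m(C+2\gamma+2\gamma\log b)+2\log2.$$

*Step 4: fair bits.* The seed of Step 3 has finitely many dyadic probabilities. By Knuth and Yao [15], it can be generated from fair bits by a finite binary tree of expected depth at most $H_2+2$, where $H_2$ is its entropy in bits.

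For $n$ samples, form $t=\lfloor n/m\rfloor$ blocks and share $\lceil t(H_2+3)\rceil$ fair bits. Run the tree on this string once per block. As soon as fewer bits remain than the maximum depth of the tree, use the blind quantizer with output $\mu$ for all remaining samples. Use it also for the samples outside the blocks.

Given any bits already read, the outputs of the remaining blocks are i.i.d. with law $\mu$. This follows by backward induction: the next block is either blind or has a fresh seed of the correct law, and the later outputs have the same law whatever that seed is. So the quality is perfect.

By the law of large numbers, the probability of running out of bits tends to zero. The limiting seed rate is $(H(S)+3\log2)/m$. Let $m\to\infty$, then $\gamma\to0$, and then $b\to\infty$. ∎

The converse in part 2 also applies to a decoder that processes all indices jointly. Such a decoder can make a near-perfect code perfect by maximal coupling, as in [6]. Thus sample-by-sample encoders with a joint decoder achieve exactly $\mathcal A_1$, even at perfect quality.

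### B. The cost of exactness

Fix $L$ and $R$, and define

$$D_0=\min\{D:(R,0,D)\in\mathcal A_\infty\},\qquad D_*=\inf\{D:(R,C,D)\in\mathcal A_\infty\text{ for some }C\}.$$

These are the optimal distortions at zero and unlimited seed rate. For $D>D_*$, let $C_\alpha(D)=\min\{C:(R,C,D)\in\mathcal A_\alpha\}$.

**Theorem 4.** *For every source with finite second moment and every $D\in(D_*,D_0)$,*

$$0<C_1(D)<C_\infty(D)<\infty.$$

*Proof.* Consider balanced random quantizers with limiting rate at most $R$ and limiting distortion at most $D$. We first note that

$$\liminf\mathbb E\,\mathrm{TV}(\nu_K,\mu)>0.\tag{7}$$

Otherwise, maximal coupling would change every output law to $\mu$, at a vanishing cost by (2), contradicting $D<D_0$. Pinsker's inequality now gives $C_1(D)>0$.

Since $D>D_*$, there are $\gamma>0$ and $C'<\infty$ with $(R,C',D-\gamma)\in\mathcal A_\infty$. In particular, $C:=C_\infty(D)$ is finite.

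Take a sequence of balanced random quantizers approaching $(R,C,D)$ in $\mathcal A_\infty$, and put $B_K=e^{\kappa_\infty(\nu_K)}$. Since $\mathrm{TV}(\nu_K,\mu)\le1-1/B_K$, (7) gives

$$u_0:=\liminf\mathbb E(1-1/B_K)>0.$$

Let each decoder, with private probability $\theta$, output an independent sample from $\mu$. Balance and rate are preserved. The distortion grows by at most $\theta V$, where $V=2\mathbb E\|X-\mathbb EX\|^2$. An output density $q\le B$ becomes $(1-\theta)q+\theta$.

The function $\psi(x)=((1-\theta)x+\theta)\log((1-\theta)x+\theta)$ is convex, so it lies below its chord on $[0,B]$. Since $\int q\,d\mu=1$, the new output law has

$$\kappa_1\le\frac{\psi(B)}B+\Big(1-\frac1B\Big)\psi(0)\le\log B-\Big(1-\frac1B\Big)\theta\log\frac1\theta.$$

Therefore $(R,\ C-u_0\theta\log(1/\theta),\ D+\theta V)\in\mathcal A_1$.

Mix this triple with $(R,C',D-\gamma)$, giving the latter weight $t=\theta V/\gamma$. The distortion is at most $D$, and the seed rate is at most

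$$C-(1-t)u_0\,\theta\log(1/\theta)+\theta VC'/\gamma.$$

This is less than $C$ for small $\theta$. ∎

The interval in Theorem 4 is nonempty for Gaussian, Laplace and uniform scalar sources at every fixed rate, as the next statement shows.

**Proposition 2.** *Let $\mu$ have finite variance and a density that is positive on an interval of $\mathbb R$ and zero outside it. If $2\le L<\infty$ and $R=\log L$, then $D_*<D_0$.*

*Proof.* Let $e_L$ be the least mean squared error of an ordinary $L$-level quantizer. A quantizer with output law $\mu$ has distortion at least

$$\mathbb E\operatorname{Var}(X\mid M)+\mathbb E\operatorname{Var}(\hat X\mid M)\ge2e_L,$$

as in [2], [16]. The coupling argument used for (7) then gives $D_0\ge2e_L$. An optimal ordinary quantizer with posterior sampling attains $2e_L$, and we improve on it by staggering one threshold.

Let $G$ be the quantile function, which is continuous and strictly increasing on $(0,1)$. In quantile coordinates, take two adjacent cells $(x,\tau)$ and $(\tau,y)$. Move the threshold to $\tau-h$ or $\tau+h$, with equal probability. The two versions of the left cell have total probability $\tau-x$. Decode the first to a lower part of $(x,\tau)$ and the second to the remaining upper part, with lengths equal to their probabilities. Treat the right cell in the same way. The result is balanced and has $\kappa_\infty\le\log2$.

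Let $m(\tau)$ be the mean of $G$ on $(x,\tau)$, so that $m'(\tau)>0$. The contribution of the left cell to $\mathbb E[X\hat X]$ increases by

$$h\,m'(\tau)\left(\int_{(x+\tau)/2}^{\tau}G-\int_x^{(x+\tau)/2}G\right)+o(h),$$

which is positive for small $h$. The same holds for the right cell. Hence $D_*<2e_L$. ∎

## V. Conclusion

When samples are quantized separately but share one seed, the required common randomness depends on how concentrated each decoder's output is. Perfect quality is governed by the peak of the output density, and near-perfect quality by its relative entropy. On the circle, this extends staggering to every real $N\ge1$ and determines the cost of exactness. Our codes for non-integer $N$ come from random selection. Explicit constructions remain open, as does the tradeoff at a prescribed finite exponent of $\varepsilon_n$.

## Appendix

*Averaging two cells in the proof of Lemma 1.* Let $z_1,z_2\ge0$ satisfy $z_1+z_2\le\pi$. Let their integrals be $x_1\le x_2$, with $0<x_1+x_2\le\pi$; the case of zero total mass is trivial. Write

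$$x_1=x-\xi,\quad x_2=x+\xi,\qquad z_1=z+\tau,\quad z_2=z-\tau.$$

Then $0\le\xi\le x\le\pi/2$ and $|\tau|\le z\le\pi/2$. Moreover, $\int z=x$ and $\int\tau=-\xi$. Define

$$\sigma=\frac{\operatorname{sinc}x_1+\operatorname{sinc}x_2}2=\int_0^1\cos(xt)\cos(\xi t)\,dt,$$

$$\Delta=\frac{\operatorname{sinc}x_1-\operatorname{sinc}x_2}2=\int_0^1\sin(xt)\sin(\xi t)\,dt.$$

We must show that

$$\int(\sigma\sin z\cos\tau+\Delta\cos z\sin\tau)\le\operatorname{sinc}(x)\int\sin z.$$

Since $\int(\tau+\xi z/x)=0$, it suffices to prove the pointwise inequality

$$\sigma\sin z\cos\tau+\Delta(\cos z\sin\tau-\tau)-\frac{\Delta\xi}{x}z\le\operatorname{sinc}(x)\sin z.\tag{8}$$

First, $\cos z\sin\tau-\tau\le|\tau|\sin z$. For $\tau\ge0$, the left side is nonpositive. For $\tau<0$, it equals $|\tau|(1-\cos z\operatorname{sinc}\tau)$, which is at most $|\tau|\sin^2z$ because $\operatorname{sinc}\tau\ge\cos\tau\ge\cos z$.

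Next, $z\ge\sin z$. Also, the identity $\sin x_1+\sin x_2=2\sin x\cos\xi$ gives $\sigma-\Delta\xi/x=\operatorname{sinc}(x)\cos\xi$. So (8) follows from

$$\Delta|\tau|-\sigma(1-\cos\tau)\le\operatorname{sinc}(x)(1-\cos\xi).\tag{9}$$

For $|t|\le\pi/2$, we have $1-\cos t\ge4t^2/\pi^2$. Hence the left side of (9) is at most $\pi^2\Delta^2/(16\sigma)$, and the right side is at least $8\xi^2/\pi^3$.

The integral formulas show that $\Delta\le\xi/2$, and that $\Delta/\sigma$ is nondecreasing in $x\le\pi/2$ for fixed $\xi$. At $x=\pi/2$, this ratio equals $2\xi/\pi$. The left side of (9) is therefore at most $\pi\xi^2/16$. Since $\pi^4<128$, (9) holds. ∎
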